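# OPTIMAL ℓ_p-NOISE AMPLIFICATION FOR HIGHLY REDUNDANT INCOHERENT DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how accurately $k$-sparse vectors can be recovered from $m$ measurements under worst-case noise of bounded $\ell_p$-norm, $2\le p\le\infty$. The coherence-based guarantee of Pope, Studer, and Baes multiplies the noise level by $m^{1/2-1/p}$. We show that for every $m\times N$ dictionary of coherence at most $\mu\le 1/k$ with $N\ge\max\{2m,m/\mu\}$, and for every decoder, this factor is at least a constant times
$$\min\big\{(k/\mu)^{1/2-1/p},\ \mu^{-1/2}(k\log N)^{1/4-1/p}\big\}.$$
If $N$ is at most polynomial in $k$ and $m$ exceeds a large multiple of $\mu^{-2}$, we construct one dictionary on which basis-pursuit de-quantizing attains this order for all $p$. In this range, with $k\asymp1/\mu\asymp\sqrt m$, there is a transition at $p=4$. No dictionary improves on the order $m^{1/2-1/p}$ for $p\le4$, whereas a polynomial improvement is possible for every $p>4$. For quantization noise, the optimal factor is then of order $m^{3/8}(\log m)^{1/4}$.

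***Index Terms*—** Sparse recovery, coherence, de-quantizing, minimax lower bounds, dictionary design.

## 1. INTRODUCTION

Suppose that a vector $\boldsymbol x\in\mathbb C^N$ with at most $k$ nonzero entries is observed through
$$\boldsymbol z=\mathbf A\boldsymbol x+\boldsymbol n,\tag{1}$$
where the dictionary $\mathbf A\in\mathbb C^{m\times N}$ has columns of unit $\ell_2$-norm and $\|\boldsymbol n\|_p\le\eta$ for some $p\in[2,\infty]$. The smallest worst-case error of any decoder $\Delta:\mathbb C^m\to\mathbb C^N$ is $\eta$ times the *noise amplification*
$$\Lambda_p(\mathbf A,k)\triangleq\inf_\Delta\ \sup_{\|\boldsymbol x\|_0\le k,\ \|\boldsymbol n\|_p\le1}\|\Delta(\mathbf A\boldsymbol x+\boldsymbol n)-\boldsymbol x\|_2 .$$
The results of Pope, Studer, and Baes [1] give $\Lambda_p=O(m^{1/2-1/p})$ for all sufficiently incoherent dictionaries.

A uniform quantizer of step $\alpha$ is the standard example, with $p=\infty$ and $\eta=\alpha/2$. Here the error bound of [1] is of order $\sqrt m\,\alpha$. As observed in [1], ordinary $\ell_2$-constrained de-noising has the same bound, although higher-order norms can do much better in experiments. We ask how far the bound can be lowered when both the decoder and the incoherent dictionary may be chosen freely.

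**Contributions:** We prove a lower bound on $\Lambda_p$ for every dictionary with $N\ge2m$ and coherence at most $\mu\le1/k$. We also construct a dictionary that matches it up to a constant, simultaneously for all $p$, when $m/\mu\le N\le k^{O(1)}$ and $m\mu^2$ is sufficiently large. For quantized measurements, this gives a polynomial separation between the $\ell_\infty$- and $\ell_2$-constrained programs compared in [1].

**Notation:** We write $\mathcal D(m,N,\mu)$ for the set of $m\times N$ dictionaries whose coherence $\max_{i\ne j}|\langle\boldsymbol a_i,\boldsymbol a_j\rangle|$ is at most $\mu$. The set $\mathrm{supp}_\ell(\boldsymbol x)$ indexes $\min\{\ell,N\}$ entries of $\boldsymbol x$ of largest magnitude, and $\boldsymbol x_{\mathcal S}$ is $\boldsymbol x$ with the entries outside $\mathcal S$ set to zero. Logarithms and the entropy $H$ are to base $e$, and $t_+=\max\{t,0\}$. Throughout, $L\triangleq k\log N$. Our $N$ and $k$ are the $n_a$ and $n_x$ of [1].

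## 2. BACKGROUND

For $0<q\le1$, generalized basis-pursuit de-quantizing is the program
$$(\mathrm{BP\,DQ}_{p,q})\qquad\text{minimize }\|\hat{\boldsymbol x}\|_q\ \text{ s.t. }\ \|\boldsymbol z-\mathbf A\hat{\boldsymbol x}\|_p\le\varepsilon_p .$$
The convex case $q=1$ is due to Jacques, Hammond, and Fadili [2], and $(p,q)=(2,1)$ is basis pursuit de-noising (BP DN). For $q=1$, the guarantee under study reads as follows.

**Theorem 1** ([1, Thm. 3])**.** *Let $\mathbf A\in\mathcal D(m,N,\mu)$, $k<(1+\mu^{-1})/2$, and $\mathcal X=\mathrm{supp}_k(\boldsymbol x)$. If $\|\boldsymbol n\|_p\le\eta\le\varepsilon_p$, then solutions of $(\mathrm{BP\,DQ}_{p,1})$ obey*
$$\|\boldsymbol x-\hat{\boldsymbol x}\|_2\le \mathrm C_4\,m^{\frac12-\frac1p}(\eta+\varepsilon_p)+\mathrm C_5\|\boldsymbol x-\boldsymbol x_{\mathcal X}\|_1 ,$$
*with $\mathrm C_4,\mathrm C_5$ determined by $\mu$ and $k$.*

Both constants are bounded when $k\mu\le1/4$. Dirksen, Lecué, and Rauhut [3] obtain the same factor $m^{1/2-1/p}$ for normalized Gaussian and random sign matrices once $m\gtrsim L$. Padding such a sign matrix of $O(L)$ rows with zeros gives $\Lambda_p=O(L^{1/2-1/p})$, but its coherence is too large for Theorem 1 when $k\gg\log N$. Any lower bound beyond $L^{1/2-1/p}$ must therefore use the coherence.

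Two earlier lower bounds are close in spirit to ours. Candès and Davenport [4] treat all matrices and all decoders, for Gaussian noise and without a coherence constraint. Nelson and Nguyễn [5] show that a redundant incoherent matrix cannot have only very sparse columns. Their proof counts the large entries in a row, and we borrow this step. Column sparsity alone does not determine $\Lambda_p$, and we know of no earlier determination of its optimal order under a coherence constraint for $p>2$.

We use the standard two-point bound (see, e.g., [6] for $p=2$): for distinct $k$-sparse vectors $\boldsymbol x,\boldsymbol x'$,
$$\Lambda_p(\mathbf A,k)\ge\frac{\|\boldsymbol x-\boldsymbol x'\|_2}{\|\mathbf A(\boldsymbol x-\boldsymbol x')\|_p}.\tag{2}$$
Indeed, whenever the pair is scaled so that the denominator is at most $2$, both vectors are compatible with the observation $\mathbf A(\boldsymbol x+\boldsymbol x')/2$.

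## 3. OPTIMAL COHERENCE-BASED GUARANTEES

Our results are expressed through
$$\Phi_p\triangleq\min\Big\{(k/\mu)^{\frac12-\frac1p},\ \mu^{-\frac12}L^{\frac14-\frac1p}\Big\}.\tag{3}$$
To cover low redundancy as well, put $\bar\mu=\max\{\mu,m/N\}$ and let $\bar\Phi_p$ be (3) with $\mu$ replaced by $\bar\mu$ in the first term only. Thus $\bar\Phi_p=\Phi_p$ when $N\ge m/\mu$.

**Theorem 2.** *Let $N\ge2m$, $1\le k\le1/\mu$, and $\mathbf A\in\mathcal D(m,N,\mu)$. There are distinct $k$-sparse vectors $\boldsymbol x,\boldsymbol x'\in\{0,\pm1\}^N$ such that, for all $p\in[2,\infty]$,*
$$\|\boldsymbol x-\boldsymbol x'\|_2\ge2^{-9}\,\bar\Phi_p\,\|\mathbf A(\boldsymbol x-\boldsymbol x')\|_p .\tag{4}$$
*In particular, $\Lambda_p(\mathbf A,k)\ge2^{-9}\bar\Phi_p$.*

*Proof.* See Appendix A. □

The next theorem provides the matching dictionary.

**Theorem 3.** *Let $d$ be a positive integer, and suppose that*
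$$2\le k\le1/\mu,\qquad 2^{31}d^2\mu^{-2}\le m\le N\le k^d.\tag{5}$$
*There is a real $\mathbf A\in\mathcal D(m,N,\mu)$ with the following property. For all $p\in[2,\infty]$, $q\in(0,1]$, $\boldsymbol x\in\mathbb C^N$, and $\|\boldsymbol n\|_p\le\eta\le\varepsilon_p$, every global minimizer of $(\mathrm{BP\,DQ}_{p,q})$ obeys*
$$\|\boldsymbol x-\hat{\boldsymbol x}\|_2\le \mathrm C\,d\,\Phi_p\,(\eta+\varepsilon_p)+k^{\frac12-\frac1q}\|\boldsymbol x-\boldsymbol x_{\mathcal X}\|_q,\tag{6}$$
*where $\mathcal X=\mathrm{supp}_k(\boldsymbol x)$ and $\mathrm C$ is an absolute constant.*

*Proof.* See Appendix B. □

If (5) holds and $N\ge m/\mu$, the two theorems give
$$2^{-9}\,\Phi_p\ \le\inf_{\mathbf A\in\mathcal D(m,N,\mu)}\Lambda_p(\mathbf A,k)\ \le\ 2\mathrm C d\,\Phi_p .\tag{7}$$
For fixed $d$, this determines the optimum up to a constant, including the logarithm and uniformly in $p$. The number of measurements does not appear in $\Phi_p$. Moreover, the convex program $q=1$ already attains the optimal order.

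The exponent $1/4$ has the following informal explanation. Coherence limits the sum of the *fourth* powers of the row norms. This allows $t$ rows whose entries have root-mean-square size $\sqrt\mu\,t^{-1/4}$. Such rows map a typical sparse unit vector to a vector of $\ell_p$-norm about $\sqrt\mu\,t^{1/p-1/4}$. For $p>4$ it pays to make $t$ small, and about $L$ rows are needed to distinguish all sparse vectors. This gives the second term in (3). The first term comes from columns with about $1/\mu$ nonzero entries.

The proof of Theorem 2 combines Welch's trace argument [7] with the pigeonhole and entropy method of Beck and Spencer [8, 9]. The dictionary in Theorem 3 stacks two of DeVore's matrices [10] over fields of different sizes. The smaller block carries random signs, as in the code-based embeddings of Kane and Nelson [11], and its analysis adapts the small-ball method [12, 3].

## 4. CONSEQUENCES

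### 4.1. The transition at $p=4$

Consider coherence of the smallest possible order, together with sparsity of the largest order allowed in Theorem 1.

**Corollary 4.** *Fix $r\ge3/2$ and a constant $\kappa$ that is sufficiently large in terms of $r$. Let $\mu=\kappa/\sqrt m$, $k=\lfloor1/(4\mu)\rfloor$, and $m^{3/2}\le N\le m^r$. For all large $m$,*
$$\inf_{\mathbf A\in\mathcal D(m,N,\mu)}\Lambda_p(\mathbf A,k)\asymp\begin{cases}m^{\frac12-\frac1p},&2\le p\le4,\\[2pt] m^{\frac38-\frac1{2p}}(\log m)^{\frac14-\frac1p},&4\le p\le\infty,\end{cases}$$
*with implied constants depending only on $r$ and $\kappa$.*

*Proof.* Apply (7) with $d=\lceil2r\rceil+1$ and $\kappa\ge2^{16}d$. The two displayed expressions are the orders of the two terms in (3). The second divided by the first equals $(m^{-1/2}\log m)^{1/4-1/p}$. □

The resulting exponents of $m$ are as follows.

| $p$ | 2 | 3 | 4 | 6 | 8 | ∞ |
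|---|---|---|---|---|---|---|
| Theorem 1 | 0 | 1/6 | 1/4 | 1/3 | 3/8 | 1/2 |
| Best dictionary and decoder | 0 | 1/6 | 1/4 | 7/24 | 5/16 | 3/8 |

For finite $p$, the improvement requires rows of unequal norm.

**Proposition 5.** *In the setting of Theorem 2, suppose that all rows of $\mathbf A$ have the same $\ell_2$-norm, as in a tight frame. For $2\le p<\infty$, there is $c_p>0$ depending only on $p$ such that $\Lambda_p(\mathbf A,k)\ge c_p(k/\bar\mu)^{1/2-1/p}$.*

*Proof.* See the end of Appendix A. □

Hence, for the parameters of Corollary 4 and any fixed finite $p$, the noise factor in Theorem 1 has the right order for *every* tight frame in $\mathcal D(m,N,\mu)$.

### 4.2. Recovery from quantized measurements

Keep the parameters of Corollary 4, take $\mathbf A$ and the $k$-sparse vector $\boldsymbol x$ to be real, and let $\boldsymbol z=Q_\alpha(\mathbf A\boldsymbol x)$, where $Q_\alpha$ rounds entrywise to the nearest point of $\alpha\mathbb Z$. The programs compared in [1, Sec. 3] behave differently.

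(i) On every dictionary, (BP DN) with the worst-case radius $\varepsilon_2=\sqrt m\,\alpha/2$ has worst-case error at least $\sqrt m\,\alpha/4$. To see this, take $\boldsymbol x=(\sqrt m\,\alpha/4)\boldsymbol e_1$. Since $|Q_\alpha(t)|\le2|t|$, the zero vector is feasible and is returned.

(ii) On the dictionary of Theorem 3, $(\mathrm{BP\,DQ}_{\infty,1})$ with $\varepsilon_\infty=\alpha/2$ has error $O(m^{3/8}(\log m)^{1/4}\alpha)$ for all $k$-sparse $\boldsymbol x$.

(iii) No real dictionary in $\mathcal D(m,N,\mu)$ and no decoder improves on the order in (ii). Theorem 2 with sparsity $\lfloor k/2\rfloor$ yields, after scaling, a real $k$-sparse $\boldsymbol h$ with $\|\mathbf A\boldsymbol h\|_\infty\le\alpha/4$ and $\|\boldsymbol h\|_2\ge2^{-12}\Phi_\infty\alpha$. Both $\boldsymbol h$ and $-\boldsymbol h$ produce $\boldsymbol z=\mathbf 0$.

## 5. CONCLUSION

We have found the optimal order of worst-case $\ell_p$-noise amplification for incoherent dictionaries under (5), with $d$ fixed and $N\ge m/\mu$. Some redundancy assumption is necessary, since the identity matrix has $\Lambda_p\le2(2k)^{1/2-1/p}$. For $2m\le N<m/\mu$, our two bounds remain valid but need not match. The signs in our construction are chosen at random, and the numerical constants are large, so the gain established here is asymptotic. The lower bounds do not address random noise or dithered quantization.

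## A. PROOF OF THEOREM 2

If a matrix $\mathbf G$ has unit columns and coherence at most $\nu$, Geršgorin's theorem gives
$$\|\mathbf G\boldsymbol v\|_2^2\le(1+\nu\|\boldsymbol v\|_0)\|\boldsymbol v\|_2^2.\tag{8}$$
Assume the hypotheses of Theorem 2. The Welch bound [7], $\mu^2\ge(N-m)/(m(N-1))$, implies
$$\mu^2\ge\frac1{2m}\ge\frac1N,\qquad k\le\frac1\mu\le\sqrt N.\tag{9}$$
Let $\tilde{\mathbf A}\in\mathbb R^{2m\times N}$ consist of $\mathrm{Re}\,\mathbf A$ stacked on $\mathrm{Im}\,\mathbf A$. It has unit columns and coherence at most $\mu$, and $\|\mathbf A\boldsymbol h\|_p\le2\|\tilde{\mathbf A}\boldsymbol h\|_p$ for real $\boldsymbol h$. Denote the $\ell_2$-norms of its rows by $r_i$, and put $b=\sqrt{8\bar\mu}$.

**Lemma 6.** *At least $N/2$ columns of $\tilde{\mathbf A}$ have all entries bounded by $b$ in magnitude. Moreover, $\sum_ir_i^4\le2N^2\mu^2$.*

*Proof.* The first claim is a variant of [5, Lem. 3]. Suppose that a row has $t$ entries of magnitude above $b$. By (8), the corresponding $t$ columns form a matrix of squared operator norm at most $1+\mu t$. Hence $tb^2\le1+\mu t\le1+tb^2/2$, so $t\le2/b^2$. All rows together exclude at most $4m/b^2\le N/2$ columns. For the second claim, (9) gives
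$$\sum_ir_i^4\le\|\tilde{\mathbf A}\tilde{\mathbf A}^T\|_F^2=\|\tilde{\mathbf A}^T\tilde{\mathbf A}\|_F^2\le N+N^2\mu^2\le2N^2\mu^2.\qquad\square$$

**Lemma 7.** *Let $X$ be a finite sum of independent centered real random variables, each bounded by $b$ in magnitude, and let $\sigma^2=\mathbb EX^2$. For $\theta\ge4b$, let $Z$ be $X/(2\theta)$ rounded to the nearest integer, with a fixed rule for ties. Then*
$$\mathbb E(|X|-4b)_+^4\le2(4\sigma)^4,\qquad H(Z)\le5(4\sigma/\theta)^4 .$$

*Proof.* Bennett's inequality [13, Thm. 2.9] implies $\mathbb P(|X|\ge t)\le2(e\sigma^2/(\beta t))^{t/\beta}$ for all $t>0$ and $\beta\ge b$. Choosing $\beta=t/4$ and using $2(4e)^4\le4^8$, we get
$$\mathbb P(|X|\ge t)\le(4\sigma/t)^8\qquad(t\ge4b).\tag{10}$$
The expectation in the lemma is therefore at most $\int_0^\infty4t^3\min\{1,(4\sigma/t)^8\}\,dt=2(4\sigma)^4$.

Let $\pi_j=\mathbb P(Z=j)$. For $j\ne0$, the event $Z=j$ forces $|X|\ge|j|\theta$, so $\sqrt{\pi_j}\le(4\sigma/\theta)^4j^{-4}$ by (10). We also have $-\pi_j\log\pi_j\le\sqrt{\pi_j}$ and $-\pi_0\log\pi_0\le1-\pi_0\le\sum_{j\ne0}\sqrt{\pi_j}$. Thus $H(Z)\le2\sum_{j\ne0}\sqrt{\pi_j}$, and the claim follows from $4\sum_{j\ge1}j^{-4}<5$. □

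*Proof of Theorem 2.* If $N<2^{12}$, then $\bar\Phi_p\le(k/\bar\mu)^{1/2}\le64$ by (9), and the pair $\boldsymbol e_1,\mathbf 0$ satisfies (4). Assume from now on that $N\ge2^{12}$.

*A random sparse vector.* Among the columns provided by Lemma 6, select $k$ disjoint groups of size $s=\lfloor N/(2k)\rfloor\ge N/(4k)$. Let $\Omega$ be the set of vectors with exactly one entry $\pm1$ in each group and zeros elsewhere. Then $|\Omega|=w^k$, where $w=2s\ge\sqrt N/2$.

Draw $\boldsymbol\xi$ uniformly from $\Omega$. Each $X_i=(\tilde{\mathbf A}\boldsymbol\xi)_i$ is a sum of $k$ independent centered variables bounded by $b$. Its variance $\sigma_i^2$ is $1/s$ times the sum of $\tilde a_{ij}^2$ over the selected columns. With Lemma 6, this gives
$$\sum_i\sigma_i^2=k,\qquad\sigma_i^2\le\frac{4kr_i^2}{N},\qquad\sum_i\sigma_i^4\le32k^2\mu^2.\tag{11}$$
Set
$$\tau=\sqrt{k\mu}\,L^{-1/4},\qquad\theta=\max\{4b,64\tau\}.$$
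Let $\boldsymbol Z(\boldsymbol\xi)$ be the entrywise rounding of $\tilde{\mathbf A}\boldsymbol\xi/(2\theta)$, and let $W(\boldsymbol\xi)=\sum_i(|X_i|-4b)_+^4$. Lemma 7, (11), and subadditivity of entropy yield
$$\mathbb EW\le2^{14}k^2\mu^2,\qquad H(\boldsymbol Z)\le2^{16}k^2\mu^2/\theta^4\le L/256 .$$

*Two distant vectors with the same rounding.* Let $\pi$ be the probability mass function of $\boldsymbol Z$. Apply Markov's inequality to $W$ and to $-\log\pi(\boldsymbol Z)$. With probability at least $1/2$, both $W\le2^{16}k^2\mu^2$ and $\pi(\boldsymbol Z)\ge e^{-L/64}$ hold. At most $e^{L/64}$ values of $\boldsymbol Z$ have probability this large. Hence there is $\Omega'\subset\Omega$ on which $\boldsymbol Z$ is constant and $W\le2^{16}k^2\mu^2$, with
$$|\Omega'|\ge\tfrac12\big(wN^{-1/64}\big)^k>\tfrac12(4\sqrt w)^k\ge2^kw^{k/2}.$$
Here we used $\sqrt w\,N^{-1/64}\ge N^{15/64}/\sqrt2>4$.

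Fix $\boldsymbol x\in\Omega'$. At most $2^kw^{k/2}$ elements of $\Omega$ differ from $\boldsymbol x$ in at most $k/2$ groups. Some $\boldsymbol x'\in\Omega'$ therefore differs from $\boldsymbol x$ in more than $k/2$ groups. Each such group contributes at least $2$ to the squared distance, so
$$\|\boldsymbol x-\boldsymbol x'\|_2\ge\sqrt k.\tag{12}$$

*The distance between the measurements.* Let $\boldsymbol y=\tilde{\mathbf A}(\boldsymbol x-\boldsymbol x')$. We have $\|\boldsymbol y\|_2\le\sqrt{8k}$ by (8), and $\|\boldsymbol y\|_\infty\le2\theta$ because the roundings agree. Write $\boldsymbol y=\boldsymbol v+\boldsymbol u$, where $\boldsymbol v$ is $\boldsymbol y$ clipped entrywise to $[-8b,8b]$. Then
$$\|\boldsymbol v\|_p\le(8k)^{\frac1p}(8b)^{1-\frac2p}\le23\sqrt k\,(\bar\mu/k)^{\frac12-\frac1p}.\tag{13}$$
The remainder satisfies
$$|u_i|=(|y_i|-8b)_+\le(|(\tilde{\mathbf A}\boldsymbol x)_i|-4b)_++(|(\tilde{\mathbf A}\boldsymbol x')_i|-4b)_+ .$$
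Using the bound on $W$ and the inequality $2\theta-8b\le128\tau$, we obtain
$$\|\boldsymbol u\|_2\le\sqrt{8k},\qquad\|\boldsymbol u\|_4\le32\sqrt{k\mu}=32\tau L^{1/4},\qquad\|\boldsymbol u\|_\infty\le128\tau .$$
For $p\ge4$, Hölder interpolation between the last two bounds gives
$$\|\boldsymbol u\|_p\le128\,\tau L^{1/p}=128\sqrt k\,\mu^{\frac12}L^{\frac1p-\frac14}.$$
For $2\le p\le4$, note that $\sqrt{k\mu}\le(k\bar\mu)^{1/4}$ since $k\mu\le1$. Interpolation between the first two bounds then gives
$$\|\boldsymbol u\|_p\le32\sqrt k\,(\bar\mu/k)^{\frac12-\frac1p}.$$
In either case, adding (13) shows that $\|\boldsymbol y\|_p\le151\sqrt k/\bar\Phi_p$. Thus $\|\mathbf A(\boldsymbol x-\boldsymbol x')\|_p\le302\sqrt k/\bar\Phi_p$, and (12) gives (4). The bound on $\Lambda_p$ follows from (2). □

*Proof of Proposition 5.* The case $N<2^{12}$ is handled as above. Otherwise, $r_i^2\le N/m$, so (9) and (11) give $\sigma_i^2\le4k/m\le8k\mu^2\le b^2$. Rosenthal's inequality [14] bounds $\mathbb E|X_i|^p$ by a constant $\gamma_p$ times the sum of $\sigma_i^p$ and the $p$th absolute moments of the summands. Hence $\mathbb E|X_i|^p\le2\gamma_pb^{p-2}\sigma_i^2$. Summing over $i$, we find $\boldsymbol\xi\in\Omega$ with $\|\tilde{\mathbf A}\boldsymbol\xi\|_p^p\le2\gamma_pb^{p-2}k$. Since $\|\boldsymbol\xi\|_2=\sqrt k$, the claim follows from (2) for the pair $\boldsymbol\xi,\mathbf 0$. □

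## B. PROOF OF THEOREM 3

Put $D=2d$. By Bertrand's postulate, there are primes $P$ and $R$ with
$$2^{13}D/\mu\le P\le2^{14}D/\mu,\qquad2^{12}\sqrt{DL}\le R\le2^{13}\sqrt{DL}.\tag{14}$$
From (5) we have $k\le L\le dk\log k\le D\mu^{-2}$, and consequently
$$R\le P,\qquad P^2+R^2\le m,\qquad R^D\ge k^d\ge N,\qquad kD/P\le2^{-13}.\tag{15}$$

Following [10], choose $N$ distinct polynomials of degree less than $D$ over $\mathbb F_P$. Let $\mathbf U\in\{0,1\}^{P^2\times N}$ have as its columns the indicators of their graphs in $\mathbb F_P^2$. Each column has $P$ ones, and the supports of two columns meet in at most $D$ rows. Repeat this construction over $\mathbb F_R$ and give each nonzero entry a sign, to be fixed in Lemma 9. Call the result $\mathbf B\in\{0,\pm1\}^{R^2\times N}$. Our dictionary is
$$\mathbf A=\frac1{\sqrt{P+R}}\begin{pmatrix}\mathbf U\\ \mathbf B\\ \mathbf 0\end{pmatrix}\in\mathbb R^{m\times N}.$$
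For any signs, its columns have unit norm and its coherence is at most $2D/P\le\mu$. Moreover,
$$\max\{\|\mathbf U\boldsymbol h\|_p,\|\mathbf B\boldsymbol h\|_p\}\le\sqrt{2P}\,\|\mathbf A\boldsymbol h\|_p.\tag{16}$$

We will bound $\|\mathbf A\boldsymbol h\|_p$ from below on the set
$$\mathcal H=\{\boldsymbol h\in\mathbb R^N:\ \|\boldsymbol h\|_2=1,\ \|\boldsymbol h\|_1\le16\sqrt k\}.$$
The block $\mathbf U$ handles concentrated vectors, and $\mathbf B$ handles the rest.

**Lemma 8.** *Let $\boldsymbol h\in\mathcal H$, and suppose that $\|\boldsymbol h_{\mathcal T}\|_2\ge1/2$ for a set with $|\mathcal T|\le\ell\le2P/D$. Then $\|\mathbf A\boldsymbol h\|_p\ge\frac1{12}(\ell P)^{1/p-1/2}$ for all $p\in[2,\infty]$.*

*Proof.* Write $P^{-1}\mathbf U^T\mathbf U=\mathbf I+\mathbf M$, where $|M_{ij}|\le D/P$. Then
$$\|\boldsymbol h_{\mathcal T}\|_2^2=P^{-1}\langle\mathbf U\boldsymbol h,\mathbf U\boldsymbol h_{\mathcal T}\rangle-\langle\mathbf M\boldsymbol h,\boldsymbol h_{\mathcal T}\rangle .$$
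The vector $\mathbf U\boldsymbol h_{\mathcal T}$ has at most $\ell P$ nonzero entries, and its $\ell_2$-norm is at most $\sqrt{3P}\|\boldsymbol h_{\mathcal T}\|_2$ by (8). Applying Hölder's inequality on its support, using (16), and dividing by $\|\boldsymbol h_{\mathcal T}\|_2$ gives
$$\|\boldsymbol h_{\mathcal T}\|_2\le\sqrt6\,(\ell P)^{\frac12-\frac1p}\|\mathbf A\boldsymbol h\|_p+\frac DP\sqrt\ell\,\|\boldsymbol h\|_1 .$$
By (15), the last term is at most $16\sqrt{2kD/P}\le1/4$. The claim follows since $4\sqrt6\le12$. □

Let $\ell_0=\lceil R/D\rceil$, and let $\mathcal H'$ consist of those $\boldsymbol h\in\mathcal H$ with $\|\boldsymbol h_{\mathcal T}\|_2\le1/2$ for $\mathcal T=\mathrm{supp}_{\ell_0}(\boldsymbol h)$.

**Lemma 9.** *The signs can be chosen so that $\|\mathbf B\boldsymbol h\|_2^2\ge R/8$ for all $\boldsymbol h\in\mathcal H'$.*

*Proof.* We may assume that $\mathcal H'$ is nonempty. Choose the signs independently and uniformly, and define
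$$\rho^2=6D/R,\qquad\phi(t)=\min\{t^2,\rho^2\},\qquad F(\boldsymbol h)=\sum_i\phi\big((\mathbf B\boldsymbol h)_i\big).$$

We first bound the mean of $F$. Fix $\boldsymbol h\in\mathcal H'$ and put $\boldsymbol g=\boldsymbol h_{\mathcal T^c}$, where $\mathcal T=\mathrm{supp}_{\ell_0}(\boldsymbol h)$. Then $3/4\le\|\boldsymbol g\|_2^2\le1$ and $\|\boldsymbol g\|_\infty^2\le1/\ell_0\le D/R$. The variable $Y_i=(\mathbf B\boldsymbol g)_i$ has variance $v_i=\sum_j|B_{ij}|g_j^2$, and $\mathbb EY_i^4\le3v_i^2$. Each column of $\mathbf B$ has $R$ nonzero entries and two columns overlap in at most $D$ rows, so
$$\sum_iv_i=R\|\boldsymbol g\|_2^2\ge\frac{3R}4,\qquad\sum_iv_i^2\le R\|\boldsymbol g\|_4^4+D\|\boldsymbol g\|_2^4\le2D .$$
Since $\phi(t)\ge t^2-t^4/(4\rho^2)$, it follows that
$$\sum_i\mathbb E\phi(Y_i)\ge\frac{3R}4-\frac{6D}{4\rho^2}=\frac R2 .$$
Now $Y_i$ is symmetric and independent of $(\mathbf B\boldsymbol h_{\mathcal T})_i$, and $\phi(a+t)+\phi(a-t)\ge\phi(t)$ for all real $a,t$. Thus $\mathbb E\phi((\mathbf B\boldsymbol h)_i)\ge\frac12\mathbb E\phi(Y_i)$, which proves $\mathbb EF(\boldsymbol h)\ge R/4$.

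Next we bound the deviation uniformly over $\mathcal H'$. The rows of $\mathbf B$ are independent, and $\phi$ is $2\rho$-Lipschitz with $\phi(0)=0$. Let $\boldsymbol\omega$ be a vector of fresh independent uniform signs. Symmetrization and then contraction [13, Sec. 11.3] give
$$\mathbb E\sup_{\mathcal H'}(\mathbb EF-F)\le2\,\mathbb E\sup_{\mathcal H'}\sum_i\omega_i\phi\big((\mathbf B\boldsymbol h)_i\big)\le4\rho\,\mathbb E\sup_{\mathcal H'}\langle\boldsymbol\omega,\mathbf B\boldsymbol h\rangle\le64\rho\sqrt k\;\mathbb E\|\mathbf B^T\boldsymbol\omega\|_\infty .$$
Each entry of $\mathbf B^T\boldsymbol\omega$ is a sum of $R$ independent signs. The sub-Gaussian maximal inequality therefore gives $\mathbb E\|\mathbf B^T\boldsymbol\omega\|_\infty\le\sqrt{2R\log(2N)}\le2\sqrt{R\log N}$. By (14), the expected deviation is at most $128\sqrt{6DL}\le R/8$. Hence some choice of signs satisfies $\|\mathbf B\boldsymbol h\|_2^2\ge F(\boldsymbol h)\ge R/8$ throughout $\mathcal H'$. □

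*Proof of Theorem 3.* Fix the signs from Lemma 9. They do not depend on $p$ or $q$. We bound $1/\|\mathbf A\boldsymbol h\|_p$ for $\boldsymbol h\in\mathcal H$ by a multiple of each term in (3).

*The first term.* Take $\ell=2^9k$, which is at most $2P/D$ by (15), and $\mathcal T=\mathrm{supp}_\ell(\boldsymbol h)$. Then $\|\boldsymbol h_{\mathcal T^c}\|_2^2\le\|\boldsymbol h\|_1^2/\ell\le1/2$. Lemma 8 and (14) give
$$1/\|\mathbf A\boldsymbol h\|_p\le12\,(2^{23}Dk/\mu)^{\frac12-\frac1p}.\tag{17}$$

*The second term.* If $\boldsymbol h\notin\mathcal H'$, apply Lemma 8 with $\ell=\ell_0\le\min\{R,2P/D\}$. As $R\le P$, we get
$$1/\|\mathbf A\boldsymbol h\|_p\le12\,(RP)^{\frac12-\frac1p}\le12\sqrt P\,R^{\frac12-\frac2p}.$$
If $\boldsymbol h\in\mathcal H'$, use that $\mathbf B$ has $R^2$ rows, so $\|\mathbf B\boldsymbol h\|_p\ge R^{2/p-1}\|\mathbf B\boldsymbol h\|_2$. Lemma 9 and (16) then give $1/\|\mathbf A\boldsymbol h\|_p\le4\sqrt P\,R^{1/2-2/p}$. Since $1\le R/\sqrt L\le2^{13}\sqrt D$, both cases yield
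$$1/\|\mathbf A\boldsymbol h\|_p\le12\cdot2^{14}D^{3/4}\,\mu^{-\frac12}L^{\frac14-\frac1p}.\tag{18}$$

By (17) and (18), $1/\|\mathbf A\boldsymbol h\|_p\le K\triangleq2^{19}d\,\Phi_p$ on $\mathcal H$. By homogeneity, every real $\boldsymbol h$ therefore satisfies $\|\boldsymbol h\|_2\le K\|\mathbf A\boldsymbol h\|_p+\|\boldsymbol h\|_1/(16\sqrt k)$. Because $\mathbf A$ is real, we may apply this to real and imaginary parts and obtain
$$\|\boldsymbol h\|_2\le2K\|\mathbf A\boldsymbol h\|_p+\frac{\|\boldsymbol h\|_1}{8\sqrt k}\qquad(\boldsymbol h\in\mathbb C^N).\tag{19}$$

*The recovery error.* The remaining step is standard. Let $\boldsymbol h=\hat{\boldsymbol x}-\boldsymbol x$ and $\zeta=\|\boldsymbol x-\boldsymbol x_{\mathcal X}\|_q$. Feasibility gives $\|\mathbf A\boldsymbol h\|_p\le\eta+\varepsilon_p$. Minimality and the triangle inequality for $\|\cdot\|_q^q$ give
$$\|\boldsymbol h_{\mathcal X^c}\|_q^q\le\|\boldsymbol h_{\mathcal X}\|_q^q+2\zeta^q.$$
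This inequality remains true with $\mathcal X$ replaced by $\mathcal T=\mathrm{supp}_k(\boldsymbol h)$. Assume $\boldsymbol h\ne\mathbf 0$ and put $t=\|\boldsymbol h_{\mathcal T}\|_1/k$. Then $\|\boldsymbol h_{\mathcal T^c}\|_\infty\le t$, and $\|\boldsymbol h_{\mathcal T}\|_q^q\le kt^q$ by concavity. Therefore
$$\|\boldsymbol h_{\mathcal T^c}\|_1\le t^{1-q}(kt^q+2\zeta^q)=kt+2(kt)^{1-q}\big(k^{1-\frac1q}\zeta\big)^q\le3kt+2k^{1-\frac1q}\zeta .$$
It follows that $\|\boldsymbol h\|_1\le4\sqrt k\|\boldsymbol h\|_2+2k^{1-1/q}\zeta$. Substituting into (19) and rearranging gives
$$\|\boldsymbol h\|_2\le4K(\eta+\varepsilon_p)+\tfrac12k^{\frac12-\frac1q}\zeta,$$
which proves (6). □

## C. REFERENCES

[1] G. Pope, C. Studer, and M. Baes, "Coherence-based recovery guarantees for generalized basis-pursuit de-quantizing," *Proc. IEEE ICASSP*, 2012.

[2] L. Jacques, D. K. Hammond, and M. J. Fadili, "Dequantizing compressed sensing: When oversampling and non-Gaussian constraints combine," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, pp. 559–571, 2011.

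[3] S. Dirksen, G. Lecué, and H. Rauhut, "On the gap between RIP-properties and sparse recovery conditions," arXiv:1504.05073, 2015.

[4] E. J. Candès and M. A. Davenport, "How well can we estimate a sparse vector?," *Appl. Comput. Harmon. Anal.*, vol. 34, no. 2, pp. 317–323, 2013.

[5] J. Nelson and H. L. Nguyễn, "Sparsity lower bounds for dimensionality reducing maps," *Proc. ACM STOC*, 2013; arXiv:1211.0995.

[6] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385, 2015.

[7] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, pp. 397–399, 1974.

[8] J. Beck, "Roth's estimate of the discrepancy of integer sequences is nearly sharp," *Combinatorica*, vol. 1, no. 4, pp. 319–325, 1981.

[9] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, no. 2, pp. 679–706, 1985.

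[10] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, pp. 918–925, 2007.

[11] D. M. Kane and J. Nelson, "Sparser Johnson–Lindenstrauss transforms," *J. ACM*, vol. 61, no. 1, 2014.

[12] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, no. 23, pp. 12991–13008, 2015.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.

[14] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, pp. 273–303, 1970.
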